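# When Do Coupled Dynamics Lead to a Unique Strict Nash Equilibrium?

Claude

*Autonomous unpublished manuscript*

Sergiu Hart and Andreu Mas-Colell (2003) asked why the search for a natural dynamic that always reaches Nash equilibrium has failed, and they found a cause in the players' information. If each player's motion ignores the payoffs of the others, then no smooth dynamic on mixed strategies makes the equilibrium hyperbolically stable in every game that has only one. Their argument leaves coupled dynamics untouched, and in finite games it concerns mixed equilibria. One might therefore expect fully informed players to have no trouble with an equilibrium that is both unique and strict.

We show that there is a second cause, unrelated to information. Let the players know all payoffs and share a memory, which may be any finite-dimensional compact convex set. Let them follow an autonomous differential equation, defined for all games and continuous in the payoffs. Require that it rest only at Nash equilibria, that convergence to a strict equilibrium survive small perturbations, and that it solve one game with dominant strategies. We exhibit a 7 × 4 game with a unique Nash equilibrium, which is strict, in which *every* such dynamic fails to converge from some initial state. The same holds in all nearby games.

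The cause is topological, and it can be identified exactly. A game whose unique equilibrium is strict is either *even* or *odd*, and some dynamic of the above kind converges in it if and only if it is even. For a compact family of such games with a common equilibrium, a convergent dynamic of this kind exists if and only if a certain stable homotopy class vanishes. Every possible class occurs, already with two players.

## I. The Model

Fix a finite set $N$ of at least two players, with finite strategy sets $S^i$ of at least two elements each. The games $\Gamma=(u^i)_{i\in N}$ form a Euclidean space $\mathcal G$. We identify the affine hull of $X=\prod_i\Delta(S^i)$ isometrically with $\mathbb R^d$, where $d=\sum_i(|S^i|-1)$.

A *state* is a pair $z=(x,\mu)\in Z:=X\times M$. Here $x$ is the play and $\mu$ is the memory. The set $M\subset\mathbb R^m$ is compact and convex, with $0$ in its interior, and $m=0$ means that there is no memory. A **dynamic** is an equation

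$$\dot z=F(z;\Gamma),$$

where $F$ is continuous on $Z\times\mathcal G$, and where each game and initial state give exactly one solution $z(t)\in Z$, $t\ge0$.[1] Every coordinate of $F$ may depend on the whole state and on all payoffs.

Label one strategy of each player $0$, and let $\bar x$ be the profile in which everyone plays $0$. Let $\mathcal S$ be the convex open set of games in which $\bar x$ is a strict equilibrium. Let $\mathcal U^*\subset\mathcal S$ consist of the games with no other equilibrium. This set is open too, because the Nash correspondence has a closed graph and a fixed neighborhood of $\bar x$ contains no other equilibrium of any nearby game. It contains the *trivial game* $\Gamma_{\rm triv}$, in which each player receives 1 for playing $0$ and nothing otherwise.

A dynamic **converges** in $\Gamma\in\mathcal U^*$ if $x(t)\to\bar x$ from every initial state. The memory need not converge. A dynamic is **admissible** if:

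**(A1)** At every rest point, in every game, the play is a Nash equilibrium.

**(A2)** If play tends to a strict equilibrium for some initial state and game, then it tends to that equilibrium for all nearby initial states and games.

**(A3)** The dynamic converges in $\Gamma_{\rm triv}$.

The Brown–von Neumann–Nash and Smith dynamics are admissible.[2] In general, however, we assume neither differentiability nor any tendency to raise payoffs.

In Section IV we define games $\Gamma_\varepsilon\in\mathcal S$, for $-1\le\varepsilon\le1$, which belong to $\mathcal U^*$ when $\varepsilon\ne0$.

THEOREM 1: *Suppose that $|S^1|\ge7$ and $|S^2|\ge4$.*

*(i) There is a neighborhood of $\Gamma_{-1}$ in $\mathcal U^*$ such that no admissible dynamic converges in any of its games.*

*(ii) Let $F$ be a dynamic without memory that satisfies (A1), and for which $\bar x$ is asymptotically stable in the one game $\Gamma_0$. Then every neighborhood of $\Gamma_0$ contains a nonempty open set of games of $\mathcal U^*$ in none of which $F$ converges.*

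In Section II we attach to each compact family $\mathcal U\subset\mathcal U^*$ an element $\theta(\mathcal U)$ of an abelian group $\Pi(\mathcal U)$. It is computed from the payoffs alone. For a single game the group is $\mathbb Z/2$, and we call the game **even** or **odd** according to the value of $\theta$.

THEOREM 2: *Let $\mathcal U\subset\mathcal U^*$ be compact. Some admissible dynamic converges in all games of $\mathcal U$ if and only if $\theta(\mathcal U)=0$. For a single even game, with $d\ge4$, no memory is needed.*

THEOREM 3: *Let $K$ be a compact subset of a Euclidean space, and let $\alpha\in\Pi(K)$. For two players with suitable finite strategy sets, there is a family $\mathcal U\subset\mathcal U^*$, homeomorphic to $K$, with $\theta(\mathcal U)=\alpha$. In particular, there is a circle of even games such that no admissible dynamic converges on all of it, although on each proper closed subset some admissible dynamic does.*

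---

[1] It suffices that $F$ be Lipschitz in $z$ and not point out of $Z$. By uniqueness and the Arzelà–Ascoli theorem, the solution $\varphi_t(z;\Gamma)$ is continuous in $(t,z,\Gamma)$.

[2] See William H. Sandholm (2010) for their definitions. Under both, the probabilities of the strategies of a strict equilibrium increase to 1 throughout a fixed neighborhood of it, in all nearby games. This gives (A2).

## II. The Obstruction

We use the degree of a map that depends on parameters, a version of the index of Albrecht Dold (1974).

Write $\mathbb S^n=\mathbb R^n\cup\{\infty\}$, and regard $\mathbb S^{n+1}$ as the one-point compactification of $\mathbb R^n\times(0,1)$. For a compact metric space $K$, consider continuous families, indexed by $K$, of maps $\mathbb S^{n+1}\to\mathbb S^n$ that fix $\infty$. Identify two families if they become homotopic after enough suspensions. The classes form an abelian group $\Pi(K)$, the stable cohomotopy group of $K$ in degree $-1$. Addition is concatenation along $(0,1)$.

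When $K$ is a point, the following facts are classical (Allen Hatcher, 2002, Ch. 4; John W. Milnor, 1965). The group is $\mathbb Z/2$. A map $\mathbb S^3\to\mathbb S^2$ represents the nonzero element exactly when its Hopf invariant, the linking number of the preimages of two regular values, is odd. For $n\ge3$, a map that represents zero is itself null-homotopic.

Put $Y=K\times(0,1)$, and let $f:\mathbb R^n\times Y\to\mathbb R^n$ be continuous. Call a set $C$ of zeros of $f$ *isolated* if it is compact and relatively open in the zero set. Choose a continuous $\chi\ge0$ that is positive on $C$ and whose support is compact and contains no other zero. Then $f/\chi$, taken to be $\infty$ where $\chi=0$, is a family of the above kind. Its class in $\Pi(K)$ is the *degree* of $f$ at $C$.

The possible functions $\chi$ form a convex set, so the degree depends only on $f$ near $C$. The empty set has degree 0. The degree is unchanged by an affine change of coordinates in $\mathbb R^n$ whose linear part is also applied to the values of $f$. We need two further properties.

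**(T1) Homotopy.** If $(f_\tau)_{0\le\tau\le1}$ has an isolated set of zeros in $\mathbb R^n\times Y\times[0,1]$, then the sections of this set at $\tau=0$ and $\tau=1$ have equal degree.

**(T2) Elimination.** The map $(y,y')\mapsto(f(y,y'),\,y'-g(y))$ has the same degree as $y\mapsto f(y,g(y))$, at corresponding isolated sets of zeros. Both $f$ and $g$ may depend on the parameter in $Y$.

For (T1), choose $\chi$ on the product. For (T2), slide the second argument of $f$ linearly from $y'$ to $g(y)$, which changes no zeros. Then deform $y'-g(y)$ into $y'$. The result is a suspension.

We now turn to games. Let $U(x;\Gamma)\in\mathbb R^d$ be the vector of payoffs $u^i(s,x^{-i})$, for $i\in N$ and $s\in S^i$, projected orthogonally onto the directions parallel to $X$. It is polynomial in $x\in\mathbb R^d$ and linear in $\Gamma$. Let $r_X$ be the nearest-point projection onto $X$, and put

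$$w(x;\Gamma)=x-r_X\big(x+U(x;\Gamma)\big).$$

The zeros of $w$ are exactly the Nash equilibria (Faruk Gül, David Pearce and Ennio Stacchetti, 1993). Recall that projection onto a simplex subtracts one number from all coordinates and then takes positive parts.

A **bridge** is a continuous family of games $\Gamma(\omega)\in\mathcal S$, indexed by $\omega=(a,\lambda)\in\Omega:=K\times[0,1]$, whose *ends* $\lambda=0$ and $\lambda=1$ lie in $\mathcal U^*$. By compactness, a fixed neighborhood of $\bar x$ contains no other equilibrium of these games. The equilibria other than $\bar x$ therefore form an isolated set of zeros of $w$ in $\mathbb R^d\times Y$. We call its degree the *degree of the bridge*. Since $\mathcal S$ is convex, (T1) shows that this degree depends only on the ends.

Define $\theta(\mathcal U)$ as the degree of the bridge

$$(1-\lambda)\Gamma_{\rm triv}+\lambda\Gamma,\qquad(\Gamma,\lambda)\in\mathcal U\times[0,1].\tag{1}$$

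Thus $\theta$ records the equilibria that appear and disappear as a subsidy for playing $\bar x$ is withdrawn. By (T1), parity is locally constant on $\mathcal U^*$. By concatenation, the degree of a bridge between two single games is the difference of their parities.

For computations we use the logit reply $\ell(x)\in X$, in which player $i$ gives $s$ a probability proportional to $\exp(L\,u^i(s,x^{-i}))$.

LEMMA 4: *Consider a continuous family of games indexed by $Y$. Let $O\subset\mathbb R^d\times Y$ be open, with compact closure and no equilibrium on its boundary. For all large $L$, the map $x-\ell(x)$ has no zero on $\partial O$, and its zeros in $O$ have the same degree as those of $w$.*

PROOF:
Any zero of $(1-\tau)w+\tau(x-\ell)$ has $x\in X$. At the points of $\partial O$ with $x\in X$, the projection inequality gives $-U\cdot w\ge\|w\|^2>0$. Also, as $L\to\infty$, the number $U\cdot(\ell-x)$ tends uniformly to the sum of the players' gains from best replying. That sum is bounded away from zero on these points. Hence the linear homotopy has no zero on $\partial O$, and (T1) applies. □

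## III. Why the Obstruction Must Vanish

Let $F$ satisfy (A1), put $n=d+m$, and let $r$ be the nearest-point projection onto $Z$. Extend $-F$ to $\mathbb R^n$ by

$$f(z;\Gamma)=z-r(z)-F(r(z);\Gamma).$$

If $z\notin Z$, then $\nu=z-r(z)$ is an outward normal at $r(z)$. Solutions stay in $Z$, so $F(r(z);\Gamma)\cdot\nu\le0$ and $f\cdot\nu>0$. The zeros of $f$ are thus exactly the rest points.

The first step adapts an argument of Stefano Demichelis and Fabrizio Germano (2002), which builds on the structure theorem of Elon Kohlberg and Jean-François Mertens (1986). This is where we use that $F$ is defined for all games.

LEMMA 5: *Over any bridge, the rest points with $x\ne\bar x$ form an isolated set of zeros of $f$, whose degree is the degree of the bridge.*

PROOF:
Let $\mathcal N\subset\mathbb R^n\times\mathcal G$ be the closed set where $x$ is an equilibrium and $\mu\in M$. Let $W$ be its complement. Neither $f$ nor $f':=(w,\mu)$ vanishes on $W$.

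A vector $g=(g^i)\in\mathbb R^d$ defines the game $u^i(s)=g^i(s^i)$, for which $U\equiv g$. Choose a linear complement $\mathcal G'$ to these games, and write $\Gamma=\Gamma'+g$. Replace the coordinates $(x,g)$ by $(w,y)$, where

$$y=x+U(x;\Gamma')+g,\qquad w=x-r_X(y).$$

This is a homeomorphism, with inverse $x=w+r_X(y)$ and $g=y-x-U(x;\Gamma')$. It carries $W$ onto

$$\big(\mathbb R^n\setminus(\{0\}\times M)\big)\times\mathbb R^d\times\mathcal G',$$

which has the homotopy type of $\mathbb S^{n-1}$. Maps $W\to\mathbb S^{n-1}$ are therefore classified by the homomorphism they induce on $H_{n-1}(W)\cong\mathbb Z$.

For a fixed game, $f$ and $f'$ both differ from the identity by a bounded map, so both have Brouwer degree 1 on a large sphere. Their homomorphisms agree on a nonzero element, and hence everywhere. There is thus a homotopy $h_\tau:W\to\mathbb S^{n-1}$ from $f/\|f\|$ to $f'/\|f'\|$.

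Let $\rho$ be the distance to $\mathcal N$. The maps

$$\rho\,\big((1-\tau)\|f\|+\tau\|f'\|\big)\,h_\tau,$$

extended by zero on $\mathcal N$, join $\rho f$ continuously to $\rho f'$. Joining $f$ to $\rho f$ and $\rho f'$ to $f'$ linearly, we obtain a homotopy from $f$ to $f'$ with all its zeros in $\mathcal N$. Over a bridge, its zeros with $x\ne\bar x$ form an isolated set. Apply (T1), and eliminate $\mu$ by (T2). □

Over a bridge the dynamic acts on $Z\times\Omega$, leaving $\omega$ fixed. Interiors are taken relative to this space. A **trap** is a compact forward-invariant set $D\subset Z\times\Omega$ such that every trajectory starting in $D$ visits the interior of $D$.

LEMMA 6: *Suppose that every trajectory over the two ends of the bridge enters the trap $D$. Then the rest points outside $D$ form an isolated set of zeros of $f$, of degree 0.*

PROOF:
Let $B$ be the set of points whose trajectories visit the interior of $D$. It is open, and it contains $D$ and $Z\times K\times\{0,1\}$. Each compact subset of $B$ is carried into $D$ in bounded time. A rest point or periodic point in $B$ must lie in $D$. All such points are therefore divided between $D$ and the complement of $B$, which is a compact subset of $Z\times Y$.

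Put $f_0=f$ and, for $t>0$,

$$f_t(z)=z-r(z)+\frac{r(z)-\varphi_t(r(z))}{\min(t,1)}.$$

This is jointly continuous, also at $t=0$. Taking the inner product with $z-r(z)$ shows that $f_t$ has no zero outside $Z$. For $t>0$ its zeros are thus the fixed points of $\varphi_t$. By (T1), it suffices to show that, for one $t\ge1$, the zeros of $z-\varphi_t(r(z))$ outside $D$ have degree 0.

Choose a compact set $V\subset B$ that contains $Z\times K\times\{0,1\}$ and has $D$ in its interior. Choose $T\ge1$ such that $V$ is carried into $D$ at time $T$. Write $g_\omega=\varphi_T(\,\cdot\,;\Gamma(\omega))$, and let $D_\omega,V_\omega\subset Z$ be the sections at $\omega$. For a large integer $k$,

$$g_{(a,\lambda)}\big(V_{(a,\lambda)}\big)\subset D_{(a,\lambda)}\subset V_{(a,\lambda')}\quad\text{whenever }|\lambda-\lambda'|\le1/k.\tag{2}$$

We now move the game in small steps toward the end $\lambda=0$ and back. For $\omega=(a,\lambda)$ and $\tau\in[0,1]$, put $\omega_j=(a,(1-\tau j/k)\lambda)$ and

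$$G_\tau=(g_{\omega_0}\circ g_{\omega_1}\circ\cdots\circ g_{\omega_k})\circ(g_{\omega_k}\circ\cdots\circ g_{\omega_1}\circ g_{\omega_0}).$$

Then $G_0=\varphi_{(2k+2)T}$. By (2), each $G_\tau$ maps $V_\omega$ into $D_\omega$.

At $\tau=1$ we have $V_{\omega_k}=Z$, so the left-hand bracket maps *all* of $Z$ into $D_\omega$. Continue the homotopy by deforming the right-hand bracket linearly to a constant in $Z$. The maps still send $V_\omega$ into $D_\omega$, and the last one has no fixed point outside $D$.

Throughout the homotopy, a fixed point lies either in $D$ or outside $V$. Those outside $D$ therefore form a compact set that misses the ends and is relatively open among the fixed points. Applying (T1) to $z-G_\tau(r(z))$ gives the result. □

PROOF OF THEOREM 2, "ONLY IF":
Let $F$ be admissible and converge on $\mathcal U$, and consider the bridge (1). Let $B'\subset Z\times\Omega$ be the set of points from which play tends to $\bar x$. It is open by (A2). It contains both ends, by (A3) and convergence on $\mathcal U$.

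The points from which play equals $\bar x$ at all times form a compact subset of $B'$. This subset contains every limit point of every trajectory in $B'$. Let $V'\subset B'$ be a compact neighborhood of it. By compactness there is $T_0$ such that each trajectory starting in $V'$ is in the interior of $V'$ at some time in $[1,T_0]$.

The set $D$ swept out by $V'$ during $[0,T_0]$ is therefore a trap. It lies in $B'$, and every trajectory in $B'$ enters it. Its rest points are exactly those with $x=\bar x$. Lemmas 5 and 6 give $\theta(\mathcal U)=0$. □

The "if" part is proved in the Appendix.

## IV. An Example with Seven Rows and Four Columns

Indices $j,k\in\{1,2,3\}$ are taken modulo 3. Define a $3\times3$ matrix $R(\varepsilon)$ by

$$(R(\varepsilon)q)_j=-7q_j+\varepsilon(q_{j-1}-q_{j+1}).$$

Let $G(\varepsilon)$ be the symmetric two-player game with this matrix. For $\varepsilon\ne0$ it is a game of the type introduced by Lloyd S. Shapley (1964), and the sign of $\varepsilon$ gives the direction of its best-reply cycle.

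In $\Gamma_\varepsilon$, player 1 has strategies $0,A_j,B_j$ and player 2 has strategies $0,C_k$. Strategy $0$ always pays its user 0. Against $0$, the strategies $A_j$, $B_j$ and $C_k$ pay $-1$, $-3$ and $-1$. The remaining payoffs are

$$\big(7+R_{jk}(1),\ 2+R_{kj}(1)\big)\ \text{at }(A_j,C_k),\qquad\big(14+R_{jk}(\varepsilon),\ 2+R_{kj}(\varepsilon)\big)\ \text{at }(B_j,C_k).$$

The game thus contains two cycles, which turn in the same direction when $\varepsilon>0$ and in opposite directions when $\varepsilon<0$. Here is $\Gamma_{-1}$:

| | $0$ | $C_1$ | $C_2$ | $C_3$ |
|---|---|---|---|---|
| $0$ | **0, 0** | 0, −1 | 0, −1 | 0, −1 |
| $A_1$ | −1, 0 | 0, −5 | 6, 3 | 8, 1 |
| $A_2$ | −1, 0 | 8, 1 | 0, −5 | 6, 3 |
| $A_3$ | −1, 0 | 6, 3 | 8, 1 | 0, −5 |
| $B_1$ | −3, 0 | 7, −5 | 15, 1 | 13, 3 |
| $B_2$ | −3, 0 | 13, 3 | 7, −5 | 15, 1 |
| $B_3$ | −3, 0 | 15, 1 | 13, 3 | 7, −5 |

If there are further strategies or players, let strategy $0$ again pay its user 0, and make each further strategy a copy of $0$ that costs its user one extra unit. These copies are strictly dominated in all the games considered below.

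LEMMA 7: *For $\varepsilon\ne0$, the only equilibrium of $\Gamma_\varepsilon$ is $\bar x$. The other equilibria of $\Gamma_0$ form the hexagon $H$ of profiles in which players 1 and 2 use only $B$'s and $C$'s, and no index is used by both. For $\varepsilon>0$ the game $\Gamma_\varepsilon$ is even.*

PROOF:
We first find the equilibria $(p,q)$ of $G(\varepsilon)$. If $\varepsilon>0$ and $q_3=0$, then

$$(Rq)_3-(Rq)_1=(7-\varepsilon)q_1+2\varepsilon q_2>0.$$

By symmetry, $q_k=0$ implies $p_{k+1}=0$, which implies $q_{k+2}=0$. Repeating this makes all coordinates vanish. So both strategies have full support. Since $R$ is invertible and has equal row sums, both are uniform. The case $\varepsilon<0$ is the mirror image.

If $\varepsilon=0$, pairs with disjoint supports are equilibria. If instead $p_jq_j>0$ at an equilibrium, then $q_j$ is the least coordinate of $q$. So $q$ has full support, which makes $p$ uniform, and then $q$ is uniform too.

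Now let $(p,q)\ne\bar x$ be an equilibrium of $\Gamma_\varepsilon$. Put $P_j=p(A_j)+p(B_j)$, $P=1-p_0$ and $Q=1-q_0$. Both $P$ and $Q$ are positive. The payoff of $C_k$ is

$$v_k=-p_0+2P-7P_k+e_k,\qquad\text{where }|e_k|\le P\text{ and }\textstyle\sum_ke_k=0.$$

Hence

$$v_1+v_2+v_3=-3p_0-P<0,\tag{3}$$

and some $C_j$ is unused. Some $k$ then has $q_k\ge Q/2$.

For either matrix $R=R(1)$ or $R=R(\varepsilon)$, applied to $(q_1,q_2,q_3)$, we have $(Rq)_j\ge-Q$ and $(Rq)_k\le-3Q$. So $P_k=0$, and

$$v_k\ge P-p_0.\tag{4}$$

No coordinate of $Rq$ exceeds $Q$. The best payoffs $\pi_A$ and $\pi_B$ available from the $A$'s and from the $B$'s therefore satisfy

$$6Q\le\pi_A+q_0\le8Q,\qquad13Q\le\pi_B+3q_0\le15Q.$$

If no $B$ were used, then $(P_j/P)$ and $(q_j/Q)$ would form a nonuniform equilibrium of $G(1)$, which is impossible. So $\pi_B\ge\pi_A$. This gives $2q_0\le9Q$, hence $\pi_A>0$, hence $p_0=0$. Now (4) gives $q_0=0$, and so $\pi_B>\pi_A$.

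Only $B$'s and $C$'s are used, then, and they form a nonuniform equilibrium of $G(\varepsilon)$. Thus $\varepsilon=0$ and $(p,q)\in H$. Conversely, at a point of $H$ the players receive 14 and 2 in $\Gamma_0$, which are their largest payoffs. All strategies other than the $B$'s and $C$'s pay them strictly less.

Finally, start from $\Gamma_1$ and lower all the payoffs of the $C$'s by an amount that rises from 0 to 4. Both blocks use $R(1)$, so any equilibrium other than $\bar x$ would induce an equilibrium of $G(1)$ and use all three $C$'s. The sum in (3) stays negative, so there is no such equilibrium. In the last game, $0$ is strictly dominant for player 2, and it remains so along the segment from that game to $\Gamma_{\rm triv}$. Thus every $\Gamma_\varepsilon$ with $\varepsilon>0$ is joined to $\Gamma_{\rm triv}$ within $\mathcal U^*$. □

LEMMA 8: *For $\varepsilon<0$ the game $\Gamma_\varepsilon$ is odd.*

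PROOF:
We must show that the degree of $w$ at $H\times\{0\}$, with $\varepsilon$ as the parameter, is nonzero.

Near this set, $r_X(x+U)$ gives weight zero to every strategy that is strictly inferior on $H$. The corresponding coordinates of $w$ equal those of $x$. Eliminating them by (T2) leaves the map $w$ of the game $G(\varepsilon)$.

Identify the plane of the strategy triangle with $\mathbb C$, placing the uniform strategy at the origin and the first vertex on the positive real axis. The triangle contains the disk of radius $0.4$ and lies inside the unit disk. Apply Lemma 4 to

$$O=\{(p,q,\varepsilon):\ |p|<2,\ \ 0.1<|q|<2,\ \ |\varepsilon|<1/2\}.$$

Write $\beta_\varepsilon$ for one player's logit reply. Then $x-\ell(x)=(p-\beta_\varepsilon(q),\,q-\beta_\varepsilon(p))$. Eliminating $p$ leaves

$$\psi(q,\varepsilon)=q-\beta_\varepsilon(\beta_\varepsilon(q))$$

on the solid torus $0.1\le|q|\le2$, $|\varepsilon|\le1/2$. This map has no zero on the boundary. The homotopy class of its boundary values in $\mathbb C\setminus\{0\}$ is determined by two winding numbers.

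Along the circle $|q|=2$, $\varepsilon=0$, the winding number is 1, because $|\beta_0|<1$.

The second loop is the boundary of the rectangle of real $q\in[0.1,2]$ and $|\varepsilon|\le1/2$. Exchanging strategies 2 and 3 is complex conjugation, and it turns $R(\varepsilon)$ into $R(-\varepsilon)$. Hence $\psi(q,-\varepsilon)=\overline{\psi(q,\varepsilon)}$ for real $q$.

Clearly $\psi(2,0)>0$. At $q=0.1$ we have $q_1>q_2=q_3$. For large $L$, the reply $\beta_0(q)$ is then close to $(0,\frac12,\frac12)$, and $\beta_0(\beta_0(q))$ is close to the first vertex. So $\psi(0.1,0)<0$. Along the upper half of the loop, the argument of $\psi$ therefore changes by $b\pi$ with $b$ odd. By symmetry the lower half contributes the same amount, and the winding number is $b$.

By (T1), $\psi$ has the same degree as

$$q\prod_{j=1}^{|b|}\big(|q|-\rho_j\pm i\varepsilon\big),$$

where the $\rho_j\in(0.1,2)$ are distinct and the common sign is chosen to match $b$. The zeros of this map are $|b|$ concentric circles in the plane $\varepsilon=0$. Because of the factor $q$, the preimage of a small nonzero value consists of $|b|$ curves, each winding once around one of these circles, all in the same sense. No curve links any of the other circles. The Hopf invariant is thus $\pm b$, which is odd. □

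PROOF OF THEOREM 1:
Part (i) follows from Lemma 8, the local constancy of parity, and the "only if" part of Theorem 2.

For (ii), take an open neighborhood $O$ of $\bar x$ in $X$ that contains no other equilibrium of any game near $\Gamma_0$. By asymptotic stability there are a compact neighborhood $V$ of $\bar x$ and a time $T>0$ such that, in $\Gamma_0$,

$$\varphi_t(V)\subset O\ \text{ for }0\le t\le T,\qquad\varphi_T(V)\subset\operatorname{int}V.$$

These inclusions persist on a small open ball $\mathcal W\subset\mathcal S$ around $\Gamma_0$. Over any bridge in $\mathcal W$, the set swept out by $V$ during $[0,T]$ is a trap. Its rest points are exactly those with $x=\bar x$.

Suppose that $F$ converges in two games of $\mathcal W\cap\mathcal U^*$. By Lemmas 5 and 6, the segment between them has degree 0, so they have the same parity. Hence $F$ fails in all odd games of $\mathcal W$, or in all even ones. Both sets are open, and by Lemmas 7 and 8 both accumulate at $\Gamma_0$. □

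## V. Examples on a Grid

To prove Theorem 3 we restrict the quadratic matching games of Hart and Mas-Colell (2003, Sec. II) to a finite grid. Such discretizations are a familiar way to encode fixed points; see Yakov Babichenko (2016).

PROOF OF THEOREM 3:
We first realize $\alpha$ by maps. Represent it by a family of maps $\mathbb S^n\to\mathbb S^{n-1}$, for some $n\ge2$. Fix a unit vector $e\in\mathbb R^n$, and let $B$ be the closed ball of radius $1/4$ around $e$. Write the family as maps $\gamma_a$ from $B$ to the unit sphere, with $\gamma_a=e$ on $\partial B$.

Let $\kappa:\mathbb R^n\to[0,1]$ be continuous, equal to 1 on $B$ and to 0 where $\|y-e\|\ge1/2$. Put $v(y)=y+\kappa(y)(e-y)$. As $\lambda$ goes from 0 to $1/2$, let $v_{a,\lambda}$ move linearly from the identity to $v$. As $\lambda$ goes from $1/2$ to 1, let it move linearly from $v$ to the map that equals $\gamma_a$ on $B$ and $v$ elsewhere.

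Apart from $y=0$, zeros occur only where $\lambda=3/4$, $y\in B$ and $\gamma_a(y)=-e$. Near them, $v_{a,\lambda}(y)$ is obtained from $(\gamma_a(y),\lambda)$ by a fixed local diffeomorphism. Their degree is therefore the suspension of $(\gamma_a)$, up to sign. After composing $\gamma_a$ with a reflection of $B$ if necessary, it is $\alpha$.

Put $\xi(y)=y-v_{a,\lambda}(y)$. Then $\|\xi\|\le3$, and $\xi=0$ where $\|y\|\le1/2$. Let each player choose a point of $\delta\mathbb Z^n\cap[-3,3]^n$, where $1/\delta$ is a large integer, with payoffs

$$u^1(s,s')=-\|s-s'\|^2,\qquad u^2(s,s')=-\|s'-\xi(s)\|^2.$$

In all these games $\bar x=(0,0)$ is a strict equilibrium.

Let $(p,q)$ be any equilibrium, and let $y=\sum_sq_s\,s$ be the mean of $q$. Player 1 uses only the grid points nearest to $y$. Player 2 uses only those nearest to $\sum_sp_s\xi(s)$. Hence $y-\xi(y)\to0$ as $\delta\to0$, uniformly over all these games and equilibria.

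For small $\delta$, it follows that either $\|y\|<1/4$, or $(y,a,\lambda)$ lies in

$$O'=\{\|y-e\|<1/2,\ \ 0.6<\lambda<0.9\}.$$

In the first case $\xi$ vanishes on the support of $p$, so $(p,q)=\bar x$. Our games therefore form a bridge. At $\lambda=0$ strategy $0$ is strictly dominant for player 2, so this end is joined to $\Gamma_{\rm triv}$ within $\mathcal U^*$.

To compute the degree of the bridge, apply Lemma 4 to the set where $(y,a,\lambda)\in O'$ and $(p,q)$ lies in a large ball. Let $\beta(y)$ be the distribution on the grid with weights proportional to $\exp(-L\|s-y\|^2)$. Treating $y$ as a separate variable, consider the map with components

$$p-\beta(y),\qquad q-\beta\Big(\sum_sp_s\xi(s)\Big),\qquad y-\sum_sq_s\,s.$$

Eliminating $y$ gives $x-\ell(x)$. Eliminating $q$ and $p$ instead gives a map $y-\tilde\xi(y)$. If $\delta$ is small and then $L$ is large, $\tilde\xi$ is uniformly close to $\xi$ on the closure of $O'$. By (T2) and (T1), the bridge has degree $\alpha$.

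To make the games at $\lambda=1$ distinct for distinct $a$, add $\lambda a_j$ to player 1's payoff whenever player 2 uses her $j$th strategy, for each coordinate $a_j$ of $a$. This leaves $w$ unchanged. The games at $\lambda=1$ now form the required family.

For the last assertion, let $K$ be a circle. Let $\alpha$ be given by a loop of maps, based at the constant map, that represents the nonzero element of the second stable homotopy group of spheres, which is $\mathbb Z/2$ (Hatcher, 2002, Sec. 4.2). Then $\alpha\ne0$. Each proper closed subset of $K$ contracts within $K$ to the base point, so $\alpha$ vanishes on it. Apply Theorem 2. □

## VI. Discussion

(a) Neither Theorem 1 nor the theorem of Hart and Mas-Colell (2003) contains the other. They assume uncoupledness and hyperbolicity, need no continuity in payoffs, and use only a neighborhood of one game. We drop uncoupledness and hyperbolicity, but we need continuity and (A1) on all games. Our example grew out of their Section II, where a rotation removes a circle of unwanted equilibria. The direction of that rotation plays no role in their proof. Here the direction decides the parity.

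(b) The topological impossibility theorems of Jason Milionis et al. (2023) and Ashkan Soleymani et al. (2026) also cover coupled dynamics, and the latter allows contractible memory. They use sets of exact or approximate equilibria with nontrivial homology, and say nothing about convergence to a unique equilibrium. The index conditions of Demichelis and Klaus Ritzberger (2003) are silent too, since a strict equilibrium has index $+1$. To our knowledge, parity is a new invariant of games.

(c) Oliver Biggar, Christos Papadimitriou and Georgios Piliouras (2026) and Qinyou Wang (2026) construct convergent coupled dynamics one game at a time, and study their computational cost. By Theorem 1, in continuous time and with enough strategies, no such construction can be admissible, whatever its cost.

(d) Strictly dominance-solvable games in $\mathcal U^*$ are even, since they remain solvable along (1). Potential games and two-person zero-sum games in $\mathcal U^*$ are even by Theorem 2, because the Smith dynamic converges in them (Sandholm, 2010, Ch. 7).

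(e) Like Hart and Mas-Colell, we ask for convergence from every initial state. In an odd game, the states from which an admissible dynamic fails form a nonempty compact forward-invariant set. We do not claim that it has positive measure. For the replicator and best-reply dynamics, Yannick Viossat (2012) obtains failure from almost all initial states in games with a unique equilibrium.

(f) Auxiliary variables can overcome the local obstruction of Hart and Mas-Colell; see Jeff S. Shamma and Gürdal Arslan (2005) and Sarah A. Toonsi and Shamma (2025). Within the admissible class they cannot overcome ours. We make no claim about unbounded or noncontractible memory, explicit dependence on time, discrete time, or random search as in Hart and Mas-Colell (2006).

(g) The topological tools have a long history. Deforming a vector field into the displacement of its flow is due to Mark A. Krasnosel'skii (1968). A $\mathbb Z/2$ index for circles of fixed points appears in Dončo Dimovski and Ross Geoghegan (1990). Matthew D. Kvalheim (2025) studies homotopy obstructions to stability in families of vector fields.

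## APPENDIX

We prove the "if" part of Theorem 2, using the following consequence of Freudenthal's suspension theorem.

**(T3) Extension.** Let $(A,A')$ be a pair of compact polyhedra with $\dim A\le2n-3$. Let $f:A\to\mathbb R^n$ be continuous, with no zero in $A'$. Let $\chi\ge0$ be continuous, zero on $A'$, and positive at the zeros of $f$. If $f/\chi:A/A'\to\mathbb S^n$ is null-homotopic, then $f|_{A'}$ extends to a map on $A$ without zeros.

Indeed, assign to each point of $A$ the path $\tau\mapsto\tau f/(1-\tau+\tau\chi)$, followed by the null-homotopy. This maps $A$ into the space of paths from $0$ to $\infty$ in $\mathbb S^n$. On $A'$ the path is, up to reparametrization, the ray in the direction of $f$. By Freudenthal's theorem, the inclusion of the sphere of rays into the path space is $(2n-3)$-connected. The map can therefore be deformed into the rays without changing its directions on $A'$.

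**The base dynamic.** Let $M=[-1,1]^m$, and start from

$$\dot x=-w(x;\Gamma),\qquad\dot\mu=-\mu.\tag{5}$$

This satisfies (A1). On a small ball around a strict equilibrium $x^*$, and in all nearby games, the first equation reads $\dot x=x^*-x$. This gives (A2). In $\Gamma_{\rm triv}$, adding 1 to $x^i_0$ and projecting onto the simplex strictly raises $x^i_0$ unless it is already 1. This gives (A3). We shall alter (5) only for games near $\mathcal U$, and only away from $x=\bar x$.

**A neighborhood of the family.** Suppose that $\theta(\mathcal U)=0$. A map into a sphere extends from a closed set to a neighborhood, so the null-homotopy extends to nearby games. Hence $\theta(\mathcal V)=0$ for some compact polyhedral neighborhood $\mathcal V\subset\mathcal U^*$ of $\mathcal U$. If $\Gamma_{\rm triv}\notin\mathcal U$, we take $\mathcal V$ small enough to exclude it.

Over the bridge (1) for $\mathcal V$, put $f=(w,\mu)$. Its zeros are $(\bar x,0)$ and an isolated set $C$ on which $x\ne\bar x$. Adding memory coordinates suspends the family that represents the degree of $C$. Choose $m$ so large that this family is null-homotopic and that $n=d+m$ satisfies $n+1+\dim\mathcal V\le2n-3$.

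**Moving the zeros inside.** Write $f=z-g$, where $g$ takes values in $Z$, and fix $c\in\operatorname{int}Z$. Choose a Lipschitz function $\kappa$, with values in $[0,1]$ and positive on $C$, whose support is compact and avoids both $x=\bar x$ and $\lambda\in\{0,1\}$. Put

$$f'=z-(1-\kappa)g-\kappa c.$$

At any zero of $f'$ other than $(\bar x,0)$ we have $\kappa>0$, and hence $z\in\operatorname{int}Z$. These are exactly the zeros in the support of $\kappa$, so they form a compact set. The linear homotopy from $f$ to $f'$ shows that their representing family is still null-homotopic.

**Removing the zeros.** Choose a convex polytope $B\subset\operatorname{int}Z$ and a closed interval $J\subset(0,1)$ such that these zeros have $(z,\lambda)$ in the interior of $B\times J$. Apply (T3) to

$$A=B\times J\times\mathcal V,\qquad A'=\partial(B\times J)\times\mathcal V.$$

We obtain a continuous map $h(z,\Gamma,\lambda)$ that equals $f'$ outside $A$ and vanishes only at $z=(\bar x,0)$. Smoothing $h-f'$ slightly in $z$ makes $h$ Lipschitz in $z$. It creates no zeros, and it keeps the support of $h-f'$ away from $\partial Z$. On $\partial Z$, the vector $-h$ points toward a point of $Z$.

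**The dynamic.** Let $\lambda(\Gamma)\in[0,1]$ be continuous, equal to 0 on $\mathcal U$ and to 1 outside the interior of $\mathcal V$. Use (5) for $\Gamma\notin\mathcal V$, and put

$$F(z;\Gamma)=-h(z,\Gamma,\lambda(\Gamma))\qquad\text{for }\Gamma\in\mathcal V.$$

The two definitions agree on $\partial\mathcal V$, so $F$ is a dynamic, and it satisfies (A1). The equation $\dot x=x^*-x$ still holds near each strict equilibrium, for all $\mu$ and all nearby games. This gives (A2). In the games of $\mathcal U$, and in $\Gamma_{\rm triv}$, the field $F$ is the field (5) of the trivial game. So (A3) holds, and $F$ converges on $\mathcal U$.

Finally, let $\mathcal U$ be a single even game and let $d\ge4$. Take $m=0$ and $\mathcal V$ convex. Since $\mathcal V$ is contractible, the homotopy extension property reduces the extension problem to one game. There $\dim A=d+1\le2d-3$, and a map $\mathbb S^{d+1}\to\mathbb S^d$ that represents zero is null-homotopic. Thus (T3) applies without memory. □
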